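# Matrix Completion in Colocated MIMO Radar with Circular Arrays: A Cube-Root Threshold for Coherence & Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known coherence bounds for the data matrix of a MIMO radar with Uniform Circular Arrays (UCAs) require separated targets. Since a circle has no distinguished antenna, one may ask whether any assumption on the target angles is needed. We show that the answer changes when the number of targets $K$ passes the cube root of the number of antennas $M$. For $K$ up to $M^{1/3}$, apart from logarithmic factors, the coherence is $O(\log^5 (2K))$ for all distinct angles, and $KM\,\mathrm{polylog}(M)$ random entries suffice for exact completion. For $M^{1/3+\varepsilon}\le K\le M^{1-\varepsilon}$, some target configurations have coherence at least $M^{c/\log\log M}$, and nuclear norm minimization fails on them with that number of entries. The coherence comes within a constant factor of its largest possible value $M/K$ already for some $K=o(M)$.

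## I. Introduction

A low rank matrix can be recovered from few random entries when its singular subspaces are spread evenly over the coordinates, that is, when its *coherence* is small [1]–[3]. In colocated MIMO radar, this allows the receiver to skip most of its matched filters [4]. The relevant subspaces are spanned by the steering vectors of the targets.

Kalogerias and Petropulu [5] bounded their coherence through the largest correlation between two steering vectors. For the UCA, which is their Example 1, the correlation at angular distance $\delta$ decays only like $(M\delta)^{-1/2}$. Their bound therefore calls for a separation of order $K^2/M$, and it says nothing when two targets approach each other. For a linear array, collisions do real harm: the steering subspace tends to a space of modulated polynomials, which concentrate at the ends of the aperture. A circle has no ends. *Does a circular array have small coherence for every configuration of targets?*

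The closest results without separation concern $K$-term exponential sums on an interval. Erdélyi [6] proved that the ratio of peak to mean power is $O(K^2)$. Chen and Price [7] reduced it to $K\,\mathrm{polylog}(K)$ with a weight of the form $1/(1-|x|)$. Growth outside the interval was bounded in [8] and, with an exponent of optimal order, by Zhang [9]. For plane waves on a disc, Chardon, Cohen and Daudet [10] obtained a ratio linear in $K$ when some samples lie on the boundary, but with equispaced directions and a fixed wavenumber. We know of no result for a circle that is uniform in the directions and the radius.

For UCAs with any fixed antenna spacing, we prove the following.

1. If $K\log^6(2K)\le cM^{1/3}$, the coherence is $O(\log^5(2K))$, with no separation at all.
2. If $K\ge M^{1/3+\varepsilon}$, the coherence can be of order at least $\min\{M/K,\,M^{c/\log\log M}\}$. Hence the exponent $1/3$ is optimal.
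3. The same threshold governs recovery by nuclear norm minimization.

The first result rests on an inequality for exponential sums which, compared with [7], uses the lighter arcsine weight and controls a norm stronger than the maximum. The second rests on an arithmetic construction that exploits the zeros of Bessel functions.

Section II fixes the model. Sections III and IV treat the two sides of the threshold, Section V treats recoverability, and Section VI discusses what remains open. Two lemmas are proved in the appendices.

## II. Background

We write $e(x)=e^{2\pi ix}$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on the spacing $\sigma$ defined below, and on nothing else unless indicated. Integral norms on a circle are normalized.

### A. Matrix Completion

An $r$-dimensional subspace of $\mathbb C^M$ with orthogonal projector $\mathbf P$ has coherence $\frac Mr\max_l\mathbf P(l,l)$. Each entry of a matrix $\boldsymbol\Delta$ is observed independently with probability $p$. If $\Omega$ is the set of observed positions, one solves

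$$\text{minimize }\|\mathbf Z\|_*\quad\text{subject to }\mathbf Z=\boldsymbol\Delta\text{ on }\Omega.\tag{1}$$

**Theorem 1. (Exact Completion [3])** *Let $\boldsymbol\Delta$ be a real $M\times M$ matrix of rank $r$ whose row and column spaces have coherence at most $\mu$. If $p\ge C\mu r\log^2(2M)/M$, then $\boldsymbol\Delta$ is the unique solution of (1) with probability at least $1-CM^{-c}$.*

This extends to complex matrices. Replace each entry by its real $2\times2$ block, which preserves coherence and doubles the rank and the nuclear norm. Sample the real entries at the rate $p'\ge p/4$ given by $1-(1-p')^4=p$, and then reveal every block that was hit.

### B. Colocated MIMO Radar with UCAs

The transmitter and receiver are identical UCAs with antennas at the angles $\phi_l=2\pi l/M$. The arc between neighbors is $\sigma$ wavelengths long, with $\sigma>0$ fixed; the usual choice is $\sigma=1/2$. With $R=\sigma M$, the data matrix of [5] is

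$$\boldsymbol\Delta=\mathbf X\mathbf D\mathbf X^T,\qquad \mathbf X(l,k)=e^{iR\cos(\phi_l-\theta_k)},$$

where $\theta_1,\dots,\theta_K$ are the target angles and $\mathbf D$ is diagonal and nonsingular.

We call $(\theta_k)$ a *scene* if $\mathbf X$ has rank $K$. The row and column spaces of $\boldsymbol\Delta$ then have the same coherence $\mu$, and

$$K\mu=\sup_f\frac{\max_l|f(\phi_l)|^2}{\|f\|_M^2},\qquad \|f\|_M^2=\frac1M\sum_l|f(\phi_l)|^2,\tag{2}$$

where $f(\phi)=\sum_kc_ke^{iR\cos(\phi-\theta_k)}$ is nonzero. With $t_k=\theta_k-\pi/2$, the Jacobi–Anger expansion gives

$$f(\phi)=\sum_{n\in\mathbb Z}J_n(R)\,s(n)\,e^{in\phi},\qquad s(n)=\sum_{k=1}^Kc_ke^{-int_k}.\tag{3}$$

We call such an $s$ a *$K$-term sequence*.

For $K\le M$, scenes form an open dense set. Indeed, the $M$ analytic functions $\theta\mapsto e^{iR\cos(\phi_l-\theta)}$ are linearly independent, by the same expansion and because $J_n(R)\neq0$ for $n\ge R$.

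### C. Bessel Functions

Shifting the contour in Bessel's integral gives

$$|J_n(x)|\le e^{x\sinh y-|n|y}\qquad(x,y\ge0).\tag{4}$$

We also use $|J_n(x)|\le n^{-1/3}$ for $n\ge1$ [11], and $|J_0(x)|+|J_0'(x)|\lesssim x^{-1/2}$. Finally, Debye's formula holds uniformly for $R/2\le n<R$ [12, Ch. 11]:

$$J_n(R)=a(n)\left(\cos\psi(n)+O\big(R^{1/2}(R-n)^{-3/2}\big)\right),\tag{5}$$

where $a(n)=\sqrt{2/\pi}\,(R^2-n^2)^{-1/4}$ and $\psi(n)=\sqrt{R^2-n^2}-n\arccos(n/R)-\pi/4$.

## III. Coherence of $\boldsymbol\Delta$ Below the Threshold

**Theorem 2. (Coherence for Few Targets)** *There are $c,C>0$ such that, if $K\log^6(2K)\le cM^{1/3}$, then any $K$ distinct angles form a scene, and*
$$\mu\le C\log^5(2K).$$

We first state the main tool. For an integer $r\ge1$, let $\omega_n$ be the mass that the arcsine law on $[-r-\frac12,r+\frac12]$ gives to $[n-\frac12,n+\frac12]$. Thus $\sum\omega_n=1$, and $\omega_n\asymp(r(r+1-|n|))^{-1/2}$ for $|n|\le r$. Put

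$$\mathcal E_r^2=\sum_{|n|\le r}\omega_n|s(n)|^2,\qquad\Lambda=1+\log K,\qquad\Gamma=C_0K\Lambda^5,$$

where $C_0\ge2$ is a large absolute constant.

**Lemma 1. (Extension by a Small Measure)** *For every $K$-term sequence $s$ and every $r\geq1$, there is a complex measure $\nu$ on the circle with total variation $\|\nu\|\le\sqrt\Gamma\,\mathcal E_r$ and*
$$\int e^{-int}d\nu(t)=s(n)\qquad(|n|\le r).$$

*Proof of Lemma 1:* See Appendix A. ∎

*Proof of Theorem 2:* Let $\eta=c_1/\Gamma$, with $c_1$ a small constant fixed below, and let $r=\lceil R(1+2\eta^2)\rceil$. By choosing $c$ after $c_1$, we can make $R\eta^3/\log\Gamma$ as large as we wish. Take $f$ and $s$ as in (3), take $\nu$ from Lemma 1, and put

$$\mathcal E=\mathcal E_r,\qquad f_\nu(\phi)=\int e^{iR\sin(\phi-t)}d\nu(t).$$

*1) Replacing $f$ by $f_\nu$:* We bound the growth of $s$ by sliding a window, as in [8]. Let $m_n=\max_{|n'|\le n}|s(n')|$ and $b=\lfloor c_2R/\Gamma^2\rfloor\ge1$. For $n>r$, Lemma 1 with $n$ in place of $r$ gives

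$$m_n^2\le\Gamma\mathcal E_n^2\le\Gamma\left(m_{n-b}^2+C\sqrt{b/n}\;m_n^2\right).$$

For a small absolute $c_2$, this implies $m_n^2\le2\Gamma m_{n-b}^2$. Since $\log(2\Gamma)\le\eta b$ and $m_r\le\sqrt\Gamma\,\mathcal E$, iteration yields $m_n\le2\Gamma e^{\eta(n-r)/2}\mathcal E$.

By (4) with $y=\eta$, we have $|J_n(R)|\le e^{-R\eta^3-\eta(|n|-r)}$. The Fourier coefficients of $f$ and $f_\nu$ agree for $|n|\le r$, so

$$\|f-f_\nu\|_\infty\le C\Gamma\eta^{-1}e^{-R\eta^3}\mathcal E\le\mathcal E/4.\tag{6}$$

In particular, $\|f\|_\infty\le2\sqrt\Gamma\,\mathcal E$.

*2) Bounding the Received Power from Below:* Both $\|f_\nu\|_M^2$ and $\mathcal E^2$ are Hermitian forms in $\nu$. Their kernels are

$$G(t,t')=\frac1M\sum_le^{iR(\sin(\phi_l-t)-\sin(\phi_l-t'))}\quad\text{and}\quad\hat\omega(\delta)=\sum_n\omega_n\cos n\delta,$$

where $\delta\in[0,\pi]$ is the distance between $t$ and $t'$. We claim that they differ by $O(\eta)$.

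Let $x=2R\sin(\delta/2)$. The Jacobi–Anger expansion gives

$$|G-J_0(x)|\le2\sum_{q\ge1}|J_{qM}(x)|\lesssim M^{-1/3}\lesssim\eta.$$

Here we used $|J_n|\le n^{-1/3}$ for $n\le6R$, and (4) with $y=1$ for larger $n$.

If $\delta\ge1/(R\eta^2)$, then $J_0(x)$ and $\hat\omega(\delta)$ are both $O((R\delta)^{-1/2})=O(\eta)$. For $\hat\omega$, bound the outermost $\lceil1/\delta\rceil$ terms on each side trivially and sum the others by parts.

If $\delta<1/(R\eta^2)$, then $\delta\le\eta$. Since $J_0$ is the characteristic function of the arcsine law, $\hat\omega(\delta)=J_0(x')+O(\delta)$ with $x'=(r+\frac12)\delta$. Moreover $|x-x'|\lesssim R\eta^2\delta$, so $|J_0(x)-J_0(x')|\lesssim\eta^2\sqrt{R\delta}\le\eta$. This proves the claim.

For small $c_1$, it follows that $\|f_\nu\|_M^2\ge(1-C\eta\Gamma)\mathcal E^2\ge\frac9{16}\mathcal E^2$. By (6), $\|f\|_M\ge\mathcal E/2$. Since $2r+1\ge K$, we have $\mathcal E>0$ unless all $c_k$ vanish. Thus $\mathbf X$ has rank $K$, and (2) gives $K\mu\le16\Gamma$. ∎

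## IV. Coherence of $\boldsymbol\Delta$ Above the Threshold

**Theorem 3. (Coherence for Many Targets)** *For every $\varepsilon\in(0,2/3)$, there is $c_\varepsilon>0$ with the following property. If $M$ is sufficiently large and $M^{1/3+\varepsilon}\le K\le M$, then a nonempty open set of scenes with $K$ targets satisfies*
$$\mu\gtrsim\min\left\{M/K,\;M^{c_\varepsilon/\log\log M}\right\}.$$

By (3) and (5), $f$ would peak at $\phi=0$ if $s(n)$ were the chirp $e^{i\psi(n)}$. Approximating a chirp in mean square takes a number of exponentials proportional to its time–bandwidth product. However, the array hardly sees errors made where $\cos\psi(n)$ is nearly zero. The next lemma shows that this freedom saves all but a vanishing fraction of the terms.

**Lemma 2. (Weighted Approximation of a Chirp)** *There is an absolute constant $C_*$ such that, for every large even integer $\kappa$, some integer $N\in[\kappa^\kappa,\kappa^{C_*\kappa}]$ has the following property. Put $W=N^2$ and $H=N^3$. Let*
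$$\Psi(x)=2\pi x^2/N+\alpha x+\beta,\qquad\alpha,\beta\in\mathbb R,$$
*and let $\mathcal X$ be the intersection of $[-W,W]$ with a translate of $\tau\mathbb Z$, where $0<\tau\le1/N$. Then there is an exponential sum $P$ with $O(He^{-\kappa/2000})$ real frequencies such that $\sup_{\mathbb R}|P|\le N^2$ and*
$$\operatorname*{mean}_{\mathcal X}\left|(P-e^{i\Psi})\cos\Psi\right|^2\lesssim e^{-\kappa}.$$

*Proof of Lemma 2:* See Appendix B. ∎

Van der Corput's second derivative test [13, Ch. V] gives the following.

**Fact 1.** *For integers $1\le|u|\le N$, the mean of $e^{2iu\Psi}$ over $\mathcal X$, or over its middle half, is $O(\tau\sqrt{|u|/N}+\sqrt N/W)=O(1/N)$.*

*Proof of Theorem 3:* Let $\kappa$ be the largest even integer with $\kappa^{10C_*\kappa}\le R^{3\varepsilon/8}$. Then $\kappa\gtrsim\varepsilon\log M/\log\log M$. Put

$$L=\min\{R/4,\;Ke^{\kappa/3000}\},\qquad A=(RL)^{-1/4}.$$

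For large $M$ we have $L\ge R^{1/3+\varepsilon/2}$, and so

$$1/A\ge AL=(L^3/R)^{1/4}\ge R^{3\varepsilon/8}\ge N^{10}.\tag{7}$$

It suffices to find an open set of scenes with $K\mu\gtrsim L$.

*1) Local Construction:* On the band $[R-2L,R-L]$, we have $a\asymp A$, $|a'|\lesssim A/L$, $\psi''\asymp A^2$ and $|\psi'''|\lesssim A^2/L$. For a center $n_I$ in this band, define

$$x=\tau(n-n_I),\qquad\tau=\sqrt{N\psi''(n_I)/4\pi},\qquad I=\{n:|x|\le W\}.$$

By (7), $\tau\le1/N$. The length of $I$ is comparable to $\ell=\sqrt H/A$, and $\ell/L=\sqrt H/(AL)\to0$. Choose $\asymp L/\ell$ disjoint windows $I$ of this kind inside the band.

The quadratic Taylor polynomial of $\psi$ at $n_I$ has the form $\Psi(x)$. Its error on $I$ is $O(\ell^3A^2/L)=O(H^{3/2}/(AL))$. Hence (5) and (7) give $J_n(R)=a(n_I)(\cos\Psi+O(N^{-5}))$ on $I$. Let $P_I(n)$ be the sum from Lemma 2, written as a function of $n$. Then

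$$\sum_{n\in I}\left|\frac{J_n(R)P_I(n)}{a(n_I)}-e^{i\Psi}\cos\Psi\right|^2\lesssim\ell e^{-\kappa}.\tag{8}$$

*2) Joining the Windows:* Put $R'=R+L$. For each $I$, there is a polynomial $w_I$ of degree at most

$$d_0\asymp\frac{\sqrt{RL}}{\ell}\log R=\frac\ell H\log R$$

such that $0\le w_I\le1$ on $[-R',R']$, $w_I\ge\frac12$ on the middle half of $I$, and $w_I\le R^{-10}$ on $[-R',R']\setminus I$.

To construct it, substitute $n=R'\cos y$, so that $|dn/dy|\asymp\sqrt{RL}$ on $I$. Convolve, in $y$, the indicator of the middle three quarters of $I$ with the normalized $\lceil C\log R\rceil$-th power of a Fejér kernel of order $\lceil C\sqrt{RL}/\ell\rceil$. The result is an even trigonometric polynomial in $y$, hence a polynomial in $n$.

Let $s=\sum_Iw_IP_I$, and define $f$ by the series in (3). For $|n|>R'$, put $y=\operatorname{arcosh}(|n|/R)\gtrsim\sqrt{L/R}$. The extremal property of Chebyshev polynomials gives $|w_I(n)|\le e^{d_0y}$. By concavity,

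$$|n|y-R\sinh y=\int_R^{|n|}\operatorname{arcosh}(v/R)\,dv\ge\tfrac12(|n|-R)y.$$

Since $d_0\le L/4$, inequality (4) gives $|J_n(R)w_I(n)|\le e^{-(|n|-R)y/4}$. By (7), the sum of these terms is smaller than any power of $1/R$. Consequently $\|f-f_1\|_\infty=O(R^{-5})$, where

$$f_1(\phi)=\sum_I\sum_{n\in I}J_n(R)w_I(n)P_I(n)e^{in\phi}.$$

The frequencies of $f_1$ lie in an interval of length $O(M)$, so $\|f_1\|_M^2\lesssim\|f_1\|_2^2\lesssim A^2L$ by (8). On the other hand, (8) and Fact 1 give

$$\operatorname{Re}f_1(0)\ge\sum_Ia(n_I)\Big(\sum_{n\in I}w_I(n)\cos^2\Psi-C\ell e^{-\kappa/2}\Big)\gtrsim AL.$$

Therefore

$$|f(0)|^2\gtrsim L\|f\|_M^2>0.\tag{9}$$

*3) Counting the Targets:* A polynomial of degree $d_0$ times $e^{-int}$ is a combination of $t$-derivatives of $e^{-int}$. Thus $f$ is a combination of derivatives of plane waves with respect to their angles. Replacing derivatives by difference quotients approximates $f$ uniformly, using $d_0+1$ angles for each frequency of each $P_I$. The total number of angles is at most

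$$C\cdot\frac L\ell\cdot He^{-\kappa/2000}\cdot\frac\ell H\log R\le Le^{-\kappa/3000}\le K.$$

Add angles with zero coefficients to obtain exactly $K$. Inequality (9) persists under small perturbations of the angles, and scenes are open and dense. The result follows from (2). ∎

## V. Recoverability of $\boldsymbol\Delta$

High coherence is known to obstruct completion in the minimax sense [2]. We need a statement for a given matrix, which follows directly from the optimality condition for (1) used in [1].

**Lemma 3.** *For every scene, the probability that $\boldsymbol\Delta$ solves (1) is at most $pM/(K\mu)$.*

*Proof of Lemma 3:* Let $\boldsymbol\Delta=\mathbf U\boldsymbol\Sigma\mathbf V^H$ be the compact SVD. Choose $l$ with $\|\mathbf U^H\mathbf e_l\|^2=K\mu/M$, and define the unit vector $\mathbf g=\mathbf V\mathbf U^H\mathbf e_l/\|\mathbf U^H\mathbf e_l\|$.

If $\boldsymbol\Delta$ solves (1), some subgradient $\mathbf Y$ of the nuclear norm at $\boldsymbol\Delta$ is supported on $\Omega$. It satisfies $\|\mathbf Y\|\le1$ and $\mathbf Y\mathbf V=\mathbf U$. Hence

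$$K\mu/M=|(\mathbf Y\mathbf g)_l|^2\le\sum_{l':(l,l')\in\Omega}|g_{l'}|^2.$$

The right side has expectation $p$, so Markov's inequality applies. ∎

Combining Theorem 2 with Theorem 1, and Theorem 3 with Lemma 3, gives the following.

**Theorem 4. (Recoverability Threshold for UCA Pairs)** *Let $m=pM^2$ be the expected number of observations.*

*(a) Suppose that $K\log^6(2K)\le cM^{1/3}$ and $m\ge CKM\log^5(2K)\log^2(2M)$. For any distinct angles and any $\mathbf D$, the matrix $\boldsymbol\Delta$ is the unique solution of (1) with probability at least $1-CM^{-c}$.*

*(b) For the scenes of Theorem 3 and any $\mathbf D$, the probability that $\boldsymbol\Delta$ solves (1) is at most*
$$\frac{Cm}{\min\{M^2,\;KM^{1+c_\varepsilon/\log\log M}\}}.$$

In particular, there are scenes with $\lceil M^{1-c/\log\log M}\rceil=o(M)$ targets for which (1) needs a constant fraction of all entries.

## VI. Discussion

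The cube root is the width of the zone around $n=R$ in which $J_n(R)$ passes from oscillation to decay. At distance $L$ from $R$, the Bessel coefficients need a window of length $(RL)^{1/4}$ to look like a chirp. Such a window fits only if $L\gg R^{1/3}$.

For fixed $K$ and large $M$, colliding targets give a uniform linear array coherence close to $K$, as the endpoint values of the Legendre polynomials show. In the worst case over scenes, the UCA is therefore much the better array once this fixed $K$ is large. This complements the comparison in [5], where the linear array has lower sidelobes for separated targets.

Theorem 3 is asymptotic. Its scenes are adversarial, and its constants are far too small for the construction to matter at practical array sizes. Theorem 4(b) concerns the program (1), not estimators that use the parametric form of $\boldsymbol\Delta$.

## VII. Conclusion

A circular array needs no target separation for near optimal matrix completion with up to about $M^{1/3}$ targets, and this exponent cannot be increased. We do not know whether the logarithms in Theorem 2 can be removed, or whether the worst coherence above the threshold grows like a fixed power of $M$.

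## Appendix A: Proof of Lemma 1

For a function $g$ on the unit circle, let $g_t$ be its rotation by $t$, and put

$$[g]^2=\sum_n|n|^{1/2}|\hat g(n)|^2\asymp\int_0^\pi\|g_t-g\|_2^2\,t^{-3/2}dt.\tag{10}$$

We first build a filter that vanishes at the nodes of $s$. Its widths adapt to the clustering of the nodes, in the spirit of Cartan's covering lemma.

**Lemma 4. (Notch Filter)** *Let $z_1,\dots,z_K$ lie on the unit circle, and let $b\ge C_1K\Lambda$ for a large absolute $C_1$. There are smooth functions $F\in H^\infty$ and $\Theta$ on the circle with $|F|\le1$, $|\Theta|=1$, $F=\Theta\bar F$ and $F(z_k)=0$, such that*
$$\|F'\|_\infty+\|\Theta'\|_\infty\le b/4,\qquad\|F'\|_2^2\lesssim bK,$$
$$|\{|F|<1\}|\lesssim K\Lambda^2/b,\qquad[F]^2+[\Theta]^2\lesssim K\Lambda^3/\sqrt b.$$

*Proof:* Fix a smooth real $u\le-\log|1-z|$, with equality for $\operatorname{Re}z\le0$. Let $\tilde u$ be its conjugate function, and put $F_0=(1-z)e^{u+i\tilde u}$ and $\Theta_0=-ze^{2i\tilde u}$.

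For $0<h\le1/2$, the disc automorphism $\varphi_h(z)=(z-1+h)/(1-(1-h)z)$ fixes $1$. At arc distance $d$ from $1$, it satisfies $|\varphi_h+1|\lesssim h/(h+d)$ and $|\varphi_h'|\lesssim h/(h+d)^2$.

Let $B=8b/(C_1\Lambda)\ge8K$. Let $h_k$ be the largest $h\in2^{\mathbb Z}$ such that at least $Bh$ nodes lie within distance $h$ of $z_k$. Then $1/(2B)<h_k\le K/B$, so only $O(\Lambda)$ widths occur. Define

$$F(z)=\prod_kF_0(\varphi_{h_k}(\bar z_kz)),\qquad\Theta(z)=\prod_k\Theta_0(\varphi_{h_k}(\bar z_kz)).$$

Among the nodes of width $h$, choose a maximal set of centers at mutual distances greater than $2h$. Their $h$-neighborhoods are disjoint, so there are at most $K/(Bh)$ centers. Assign each node of width $h$ to a center within distance $2h$. By maximality of the center's width, each resulting group $\mathcal G$ has fewer than $2Bh$ nodes. Summing over all widths,

$$\sum_{\mathcal G}h_{\mathcal G}\lesssim K\Lambda/B.\tag{11}$$

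Let $F_{\mathcal G}$ be the product over one group, let $d$ be the distance to its center, and put $\zeta=Bh^2$. Then

$$|F_{\mathcal G}'|\lesssim\zeta/(h+d)^2,\qquad|F_{\mathcal G}-\text{const}|\lesssim\min(1,\zeta/d),\tag{12}$$

and the same holds for $\Theta_{\mathcal G}$. Also, $|F_{\mathcal G}|=1$ for $d\ge Ch$, so (11) bounds $|\{|F|<1\}|$.

The centers of each width are separated, so (12) gives $|F'|+|\Theta'|\le CB\Lambda\le b/4$. Each factor has bounded variation, so $\|F'\|_1\lesssim K$ and $\|F'\|_2^2\lesssim bK$.

Finally, $\|F_t-F\|_2^2\le\min(2,bt)\sum_{\mathcal G}\|(F_{\mathcal G})_t-F_{\mathcal G}\|_1$. By (12), each summand is at most a constant times

$$\int_0^{3t}\min(1,\zeta/y)\,dy+\int_{2t}^\infty\min(1,\zeta t/y^2)\,dy\lesssim\begin{cases}\sqrt{\zeta t},&t\le\zeta,\\ \zeta\,(1+\log(t/\zeta)),&t>\zeta.\end{cases}$$

Since $\zeta b\lesssim K^2\Lambda$, each group contributes $O(\Lambda\sqrt\zeta)$ to the integral in (10). By (11), $[F]^2\lesssim K\Lambda^2/\sqrt B\lesssim K\Lambda^3/\sqrt b$. The same argument applies to $\Theta$. ∎

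We now prove Lemma 1. Put $b=2r+1$. If $b<C_1K\Lambda$, take the measure with density $\sum_{|n|\le r}s(n)e^{int}$, for which $\|\nu\|^2\lesssim b\,\mathcal E_r^2$. Assume from now on that $b\ge C_1K\Lambda$.

*1) Duality:* By the Hahn–Banach theorem, it suffices to bound the pairing of $s$ with bounded trigonometric polynomials of degree $r$. A trapezoidal multiplier splits such a polynomial into two bounded parts, with spectra in $[-r,r/2]$ and $[-r/2,r]$. Reflections and translations preserve $K$-term sequences. It is therefore enough to prove

$$|\langle S,g\rangle|^2\lesssim K\Lambda^5b^{-1/2}Q^2\tag{13}$$

for polynomials $g(z)$ of degree at most $3b/4$ with $\|g\|_\infty\le1$, where

$$S(z)=\sum_{n=0}^{b-1}s(n)z^n,\qquad Q^2=\sum_{n=0}^{b-1}\frac{|s(n)|^2}{\sqrt{n+1}}.$$

Note that $\|S\|_2^2\le\sqrt b\,Q^2$.

*2) Separating the Two Ends:* Write $s(n)=\sum c_k\bar z_k^{\,n}$, and take $F$ and $\Theta$ from Lemma 4. Summing geometric series, as in Nazarov's work on Turán's lemma [14], gives $S=\rho_0-z^b\rho_1$. Here each $\rho_j$ is a combination of the functions $1/(1-\bar z_kz)$.

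On the circle, $F\rho_j\in H^2$ and $F\bar\rho_j\in zH^2$. Thus $\bar F\rho_j$ has only negative frequencies.

By the Jackson–Favard theorem, $\Theta$ is uniformly within $\pi\|\Theta'\|_\infty/(2b+2)<1/2$ of a trigonometric polynomial $V$ of degree $b$. Since $F\rho_0=\Theta\bar F\rho_0$ and $V\bar F\rho_0\perp z^bF\rho_1$,

$$|\langle F\rho_0,z^bF\rho_1\rangle|\le\tfrac12\|F\rho_0\|_2\|F\rho_1\|_2.$$

It follows that $\|F\rho_1\|_2\le2\|FS\|_2\le2\|S\|_2$.

*3) Splitting the Test Function:* Write $\bar Fg=g_++g_-$, where $g_+$ has nonnegative and $g_-$ negative frequencies. Then $g_+$ has degree at most $3b/4$.

For $n\ge1$, the part of $\bar Fg$ with frequencies at most $-n$ depends only on the corresponding part of $\bar F$, and has no larger $L^2$ norm. Summation by parts gives $[g_-]\le[F]$ and $\|g_-'\|_2\le\|F'\|_2$.

Let $n_1=b/(K^2\Lambda^6)$ and $n_2=bK$. Take a sum of $O(\Lambda)$ dyadic triangular multipliers that has values in $[0,1]$, vanishes for $n\ge0$, and equals $1$ on the integers of $[-n_2,-n_1]$. It maps $\bar Fg$ to a function bounded by $O(\Lambda)$. By Cauchy–Schwarz, the coefficients of $g_-$ outside that interval have absolute sum

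$$O\big(n_1^{1/4}[F]+n_2^{-1/2}\|F'\|_2\big)=O(1).$$

Hence $\|g_\pm\|_\infty\lesssim\Lambda$.

*4) Three Estimates:* We have $g=(1-|F|^2)g+Fg_++Fg_-$. For the first term,

$$|\langle S,(1-|F|^2)g\rangle|^2\lesssim\|S\|_2^2\,K\Lambda^2/b.$$

For the second, $\bar F\rho_0\perp g_+$ gives $\langle S,Fg_+\rangle=-\langle F\rho_1,z^{-b}\Theta g_+\rangle$. Only frequencies of $\Theta$ that are at least $b/4$ contribute, so

$$|\langle S,Fg_+\rangle|^2\lesssim\|S\|_2^2\,\Lambda^2[\Theta]^2/\sqrt b.$$

For the third, (10) gives $[Fg_-]\lesssim[g_-]+\|g_-\|_\infty[F]$, while $\|Fg_-\|_2\le[g_-]$. Hence

$$|\langle S,Fg_-\rangle|^2\le Q^2\left(\|Fg_-\|_2^2+[Fg_-]^2\right)\lesssim Q^2\Lambda^2[F]^2.$$

Together with Lemma 4, these estimates prove (13). ∎

## Appendix B: Proof of Lemma 2

We construct a periodic grating that is nearly $1$ on most of its period, but has a very small $L^1$ norm after Fresnel propagation over any of many distances. Interpolating parity near the middle of the cube is an idea of Alman and Williams [15]. Dvir and Liu [16] used products of many primes to prove that Fourier matrices are not rigid. Propagation by Gauss sums is the fractional Talbot effect [17].

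Put $T=\lceil e^{19\kappa}\rceil$ and $\mathcal J=\{j\text{ odd}:|j|<2T,\ j\ne1\}$. For a $1$-periodic function $\Phi$ and odd $j$, define $\Phi_j$ by

$$\hat\Phi_j(k)=\hat\Phi(k)\,e\!\left(\frac{(j-1)k^2}{jN}\right).$$

**Lemma 5. (Grating)** *For large even $\kappa$, there are an integer $N\in[\kappa^\kappa,\kappa^{C_*\kappa}]$ and a $1$-periodic trigonometric polynomial $\Phi$ of degree at most $N^2$ such that:*

*(i) $|\Phi|\le e^{9\kappa}$;*

*(ii) $|\Phi-1|\lesssim e^{9\kappa}/N$ outside a periodic set $E$ made of $O(Ne^{-\kappa/2000})$ intervals of length $1/N$ per period;*

*(iii) $\sum_{j\in\mathcal J}|j|^{1/2}\|\Phi_j\|_1\le e^{-\kappa}$.*

*Proof:* Let $m=1000\kappa$, and let $N$ be the product of the first $m$ primes exceeding $m$. Chebyshev's estimates give the stated size of $N$.

For each of these primes $q$, choose independent uniform signs indexed by $\mathbb Z_q$. Let $\epsilon_q(\xi)$ be the sign with index $\lfloor N\xi\rfloor\bmod q$. Define

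$$Y=\frac12\Big(\kappa-\sum_q\epsilon_q\Big),\qquad\Phi=(-1)^Y\sum_{u=0}^\kappa(-2)^u\binom Yu.$$

The function $Y$ is integer valued, and the binomial theorem gives $\Phi=1$ whenever $0\le Y\le\kappa$. By Hoeffding's inequality, the expected measure of $\{\Phi\ne1\}$ per period is at most $2e^{-\kappa/2000}$.

Up to a fixed sign, $(-1)^Y=\prod_q\epsilon_q$. Hence $\Phi$ is a deterministic combination of products $\prod_{q\in\mathcal V}\epsilon_q$ with $|\mathcal V|\ge m-\kappa$. Each linear factor in the numerator of $\binom Yu$ has coefficients of absolute sum at most $m$. The coefficients of $\Phi$ therefore have absolute sum at most

$$\sum_{u\le\kappa}(2m)^u/u!\le(2000e)^\kappa\le e^{9\kappa}.$$

This proves (i).

Fix $j\in\mathcal J$, and let $N_1$ be the product of the primes $q\mid N$ that divide $j(j-1)$. For large $\kappa$, there are at most $\kappa$ of them. By the Chinese remainder theorem,

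$$\frac{j-1}{jN}\equiv\frac{a_0}{jN_1}+\sum_{q\mid N/N_1}\frac{a_q}q\pmod1,\qquad q\nmid a_q.$$

The unimodular multiplier $e(a_0k^2/(jN_1))$ has period $|j|N_1\le2|j|^3$. By Parseval and Cauchy–Schwarz, its norm on $L^1$ is at most $\sqrt2\,|j|^{3/2}$.

By the evaluation of Gauss sums, the multiplier $e(a_qk^2/q)$ is a combination of the $q$ translations by multiples of $1/q$. The weights have modulus $q^{-1/2}$ and sum to $1$. These translations fix $\epsilon_{q'}$ for $q'\ne q$, and move the index of $\epsilon_q$ through all of $\mathbb Z_q$. The multiplier thus replaces a factor $\epsilon_q(\xi)$, if present, by a sum $Z_q$ of $q$ independent signs with those weights.

By the central limit theorem, every limit law of $Z_q$ as $q\to\infty$ is a centered planar Gaussian with $\mathbb E|Z|^2=1$. Among these, the circular one maximizes $\mathbb E|Z|$, by concavity in the eigenvalues of the covariance. Its value is $\sqrt\pi/2<0.9$. By uniform integrability, $\mathbb E|Z_q|\le0.9$ for large $q$, uniformly in the weights.

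At least $998\kappa$ factors of each product are replaced, and they are independent. Hence

$$\mathbb E\sum_{j\in\mathcal J}|j|^{1/2}\|\Phi_j\|_1\lesssim T^3e^{9\kappa}(0.9)^{998\kappa}\lesssim e^{-39\kappa}.$$

By Markov's inequality, some choice of signs satisfies both (iii) and $|\{\Phi\ne1\}|\le6e^{-\kappa/2000}$. The set $\{\Phi\neq1\}$ is a union of intervals of length $1/N$. Let $E$ be its $1/N$-neighborhood.

Finally, replace $\Phi$ by its Fejér mean of order $N^2$. This preserves (i) and (iii). It also gives (ii), because the kernel has mass $O(1/N)$ outside $[-1/N,1/N]$. ∎

We now prove Lemma 2. All translates of $\Phi$ also satisfy Lemma 5.

*1) Changing the Chirp Near the Zeros of $\cos\Psi$:* Define

$$h(x)=\sum_k\hat\Phi(k)\,e\!\left(\frac{k^2+2kx}N\right),\qquad\mathcal K=\sum_{|u|<T}\Big(1-\frac{|u|}T\Big)(-1)^ue^{2iu\Psi},$$

and put $P_0=e^{i\Psi}(1-h\mathcal K)$. Fejér's formula gives $0\le\mathcal K\le1/(T\cos^2\Psi)$, so

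$$|(P_0-e^{i\Psi})\cos\Psi|^2\le|h|^2\mathcal K/T.$$

By Fact 1, $\mathcal K$ has mean $O(1)$ on $\mathcal X$. For each $x$, the average of $|h(x)|^2$ over all translates of $\Phi$ is $\|\Phi\|_2^2\le e^{18\kappa}$. We can therefore choose a translate for which

$$\operatorname*{mean}_{\mathcal X}|(P_0-e^{i\Psi})\cos\Psi|^2\lesssim e^{-\kappa}.\tag{14}$$

*2) Expanding $P_0$:* Let $\chi(x)=e(x^2/N)$. The function $P_0$ is a sum of $(1-h)\chi$ and the functions $h\chi^j$, $j\in\mathcal J$, each multiplied by a single exponential of amplitude at most $1$. Completing the square gives

$$h(x)\chi^j(x)=\sum_{|k|\le W}\hat\Phi_j(k)\,\chi^j(x+k/j).\tag{15}$$

Fix a smooth $v$ that equals $1$ on $[-2,2]$ and is supported in $[-3,3]$. The Fourier coefficients of $v(x/W)\chi^j(x)$ on $[-4W,4W]$ are

$$\gamma_j(l)=\tfrac18\int v(y)\,e(jHy^2-ly/8)\,dy.$$

Van der Corput's lemma gives $|\gamma_j(l)|\lesssim(|j|H)^{-1/2}$. Two integrations by parts give $|\gamma_j(l)|\lesssim l^{-2}$ for $|l|>100|j|H$. For $|x|\le W$, identity (15) yields

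$$h\chi^j=\sum_l\gamma_j(l)\,\Phi_j\Big(\frac l{8Wj}\Big)\,e\Big(\frac{lx}{8W}\Big),\qquad(1-h)\chi=\sum_l\gamma_1(l)\Big(1-\Phi\Big(\frac l{8W}\Big)\Big)e\Big(\frac{lx}{8W}\Big).$$

*3) Selecting the Terms:* In the last series, keep the terms with $|l|\le100H$ and $l/(8W)\in E$. There are $O(He^{-\kappa/2000})$ of them, and their coefficients have absolute sum $O(\sqrt He^{9\kappa})$. By (i) and (ii), the other coefficients of that series have absolute sum $O(\sqrt He^{9\kappa}/N)$.

For $j\in\mathcal J$, the polynomial $\Phi_j$ has degree at most $W$. By the Marcinkiewicz–Zygmund inequality [13, Ch. X], the mean of $|\Phi_j(l/(8Wj))|$ over any $8W|j|$ consecutive $l$ is $O(\|\Phi_j\|_1)$. The coefficients of $h\chi^j$ thus have absolute sum $O(\sqrt{|j|H}\,\|\Phi_j\|_1)$. By (iii), all the terms of $P_0$ that were not kept have coefficients of absolute sum $\Sigma\lesssim\sqrt He^{-\kappa}$.

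We thin these terms by Maurey's method [18]. Draw $n_0=\lceil He^{-\kappa}\rceil$ of them independently, with probabilities proportional to their moduli, and rescale each drawn term to modulus $\Sigma/n_0$. At every $x$, the resulting sum is unbiased and has variance at most $\Sigma^2/n_0\lesssim e^{-\kappa}$.

For some draw, adding the kept terms gives a sum $P$ with $\operatorname{mean}_{\mathcal X}|P-P_0|^2\lesssim e^{-\kappa}$. It has $O(He^{-\kappa/2000})$ terms, and $\sup|P|\le C\sqrt He^{9\kappa}\le N^2$. Together with (14), this proves Lemma 2. ∎
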